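# Accumulation points of the approximate gradient projection method with bounded iterates and slopes: a short proof of extremality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chryssoverghi (2005) introduced a progressively refining gradient projection method for optimal control problems, based on non-matching Runge-Kutta schemes and piecewise polynomial controls. His main theorem asserts that strong accumulation points in $L^2$ are extremal. We give a short, self-contained proof for locally Lipschitz data of linear growth, when the iterates and their slopes are uniformly bounded. If only finitely many line searches succeed, it is enough to have these bounds along the convergent subsequence. The published statement asks for them only along that subsequence in all cases. Two examples show that it is then false, and that each bound is needed beyond the subsequence. The proof rests on Gronwall's inequality and on elementary properties of projections, and uses no compactness argument.

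**Keywords:** optimal control, gradient projection method, progressive refinement, non-matching Runge-Kutta schemes, Armijo rule.

## 1. Introduction

Descent methods that refine the discretization while they iterate are treated in the theory of consistent approximations of Polak (1993, 1997). Schwartz and Polak (1996) applied this theory to Runge-Kutta schemes, and Pironneau and Polak (2002) allowed approximate gradients. In those methods, refinement is triggered by a test on the progress made. Chryssoverghi, Coletsos and Kokkinis (2001) studied a refining method with relaxed controls and non-matching adjoints. Chryssoverghi (2005), cited below as [C], combined an arbitrary refinement schedule with general explicit Runge-Kutta schemes and piecewise polynomial controls. Penalized variants appear in Chryssoverghi (2006) and in Chryssoverghi, Coletsos and Kokkinis (2012), which we know only from their abstracts.

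The present paper gives a simpler proof of the main result of [C], its Theorem 4.1. That statement needs a correction. It assumes that the controls and their first divided differences are bounded along the convergent subsequence. Part (iii) of its proof, however, adds up discretization errors over all iterations, with constants that require these bounds off the subsequence too. The situation is as follows.

- If finitely many line searches succeed, we prove the theorem as published.
- If the control set is bounded, and the method either constrains the divided differences or uses piecewise constant controls, we again prove it as published.
- In the remaining cases, we prove all its conclusions with the two bounds imposed on the whole sequence. Section 5 shows that the conclusions can fail if either bound is imposed on the subsequence alone.

The main simplification is Lemma 3.2. Up to an error of the order of the mesh size, the discrete projection is the pointwise projection onto the control set, whatever the constraint on divided differences. This identifies the limit of the search directions at once. It replaces the weak compactness and density arguments of [C]. We then pass to the limit in the Armijo test at one fixed trial step, so that equicontinuity and Ascoli's theorem are not needed. A single first order estimate, Lemma 3.1, replaces the consistency, stability and error theorems of [C].

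The other ingredients are known. Showing that a step which is acceptable at a non-stationary point remains acceptable nearby is the classical way to analyze the rule of Armijo (1966); see Polak (1997). Comparing a polygonal approximate solution with the exact one by Gronwall's inequality is standard; see Hairer, Nørsett and Wanner (1993). From [C] we take the interpretation of the direction search as a projection, and the fact that refinement errors are dominated by a geometric series. No result of [C] is used without proof.

## 2. The continuous problem

Let $I=[0,T]$, and let $U\subset\mathbb R^q$ be nonempty, closed and convex. The problem is to minimize $G(w)=g(y_w(T))$, where $y_w:I\to\mathbb R^p$ solves
$$y'=f(t,y,w),\qquad y(0)=y^0,$$
over the set $W_\infty$ of *admissible* controls, that is, of $U$-valued functions in $L^\infty$. We write $|\cdot|$ for the Euclidean norm, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Throughout, we assume:

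**(H)** The functions $f,f_y,f_u,g,\nabla g$ are Lipschitz on bounded sets. For each $\rho$ there is $C_\rho$ such that $|f(t,y,u)|\le C_\rho(1+|y|)$ whenever $t\in I$ and $|u|\le\rho$.

The assumptions of Theorem 4.1 of [C] imply (H). The growth condition serves only to bound the exact and discrete states. It is therefore unnecessary for an extra state component that accumulates an integral cost, since such a component is bounded once the others are.

Every $w\in L^\infty$, admissible or not, has a state $y_w$ and an adjoint $z_w$, defined by
$$-z'=f_y(t,y_w,w)^Tz,\qquad z(T)=\nabla g(y_w(T)).$$
By Gronwall's inequality, both are bounded in terms of $\|w\|_\infty$. Put
$$G'(w)=f_u(\cdot,y_w,w)^Tz_w\in L^\infty .$$

**Proposition 2.1.** *For $w,\xi\in L^\infty$ and $\alpha\in[0,1]$,*
$$G(w+\alpha\xi)=G(w)+\alpha\,(G'(w),\xi)+O(\alpha^2).$$

*Proof.* Gronwall's inequality gives $\Delta:=y_{w+\alpha\xi}-y_w=O(\alpha)$ uniformly. Hence $\Delta'=f_y\Delta+\alpha f_u\xi+O(\alpha^2)$, with the derivatives of $f$ taken along $(t,y_w,w)$. It follows that $(z_w^T\Delta)'=\alpha\,G'(w)^T\xi+O(\alpha^2)$. Integrate, and use $\Delta(0)=0$ and $G(w+\alpha\xi)-G(w)=z_w(T)^T\Delta(T)+O(\alpha^2)$. ■

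A control $w\in W_\infty$ is *extremal* if $(G'(w),v-w)\ge0$ for all $v\in W_\infty$.

Let $P$ be the Euclidean projection onto $U$, applied to functions pointwise. It is nonexpansive, and $(x-Px)^T(a-Px)\le0$ for all $a\in U$. Fix $\gamma>0$. For $w\in W_\infty$ and $\xi=P(w-G'(w)/\gamma)-w$, the last inequality gives
$$(G'(w)+\gamma\xi,\;v-w-\xi)\ge0\qquad\text{for all }v\in W_\infty. \tag{2.1}$$
Thus $w$ is extremal if $\xi=0$. In all cases, the choice $v=w$ gives
$$(G'(w),\xi)\le-\gamma\|\xi\|^2. \tag{2.2}$$

## 3. Discretizations

We follow [C], with evident misprints in the indices corrected. The $n$th mesh divides $I$ into $N_n$ cells of length $h_n=T/N_n$. We have $N_n\to\infty$ and $N_{n+1}\in\{N_n,MN_n\}$, where $M\ge2$ is a fixed integer.

Let $V_n$ be the space of $\mathbb R^q$-valued functions that are polynomials of degree at most $l$ on each cell. The $i$th cell carries $l+1$ equidistant nodes $t_i^k$, which include its ends if $l\ge1$. The nodal values of $u\in V_n$ are denoted by $u_i^k$, and values at the ends of a cell are one-sided limits. Given $L'\in[0,\infty]$, set
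$$W_n=\{u\in V_n:\ u_i^k\in U\text{ for all }i,k\},$$
$$W_n'=\{u\in W_n:\ \text{the first divided differences in each cell are bounded by }L'\}.$$
Quadrature weights $\lambda_k>0$ with $\sum_k\lambda_k=1$ (the Newton-Cotes weights in [C]) define the inner product
$$(u,v)_n=h_n\sum_{i,k}\lambda_k\,(u_i^k)^Tv_i^k$$
on $V_n$, with norm $\|\cdot\|_n$. Let $\Pi_n$ be the corresponding projection onto the closed convex set $W_n'$.

For $u\in V_n$ and $h=h_n$, the discrete state and adjoint are given by the explicit schemes
$$\phi_i^j=f\Big(\tau_i^j,\;y_{i-1}+h\sum_{\nu<j}a_{j\nu}\phi_i^\nu,\;u(\tau_i^j)\Big),\qquad y_i=y_{i-1}+h\sum_{j=1}^m\beta_j\phi_i^j,$$
$$\psi_i^j=f_y\big(\bar\tau_i^j,\bar y_i^j,u(\bar\tau_i^j)\big)^T\Big(z_i+h\sum_{\nu>j}\bar a_{j\nu}\psi_i^\nu\Big),\qquad z_{i-1}=z_i+h\sum_{j=1}^m\bar\beta_j\psi_i^j,$$
with $y_0=y^0$ and $z_{N_n}=\nabla g(y_{N_n})$. The times $\tau_i^j,\bar\tau_i^j$ lie in the closed $i$th cell, the coefficients are fixed, and $\sum\beta_j=\sum\bar\beta_j=1$. No further order condition is needed. In [C], the second scheme is the first one run backward.

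The *intermediate values* are the states $\bar y_i^j$ used above and the approximations $y_i^k,z_i^k$ at the nodes. Each is $y_{i-1}$ (respectively $z_i$) plus $h$ times a fixed linear combination of the stages $\phi_i^j$ (respectively $\psi_i^j$). Finitely many extra explicit stages of the same form are allowed, so the continuous Runge-Kutta extensions used in [C] are included.

The discrete cost is $G_n(u)=g(y_{N_n})$. The approximate gradient $R_n(u)\in V_n$ has the nodal values
$$f_u(t_i^k,y_i^k,u_i^k)^Tz_i^k .$$
The approximate derivative $D_nG(u,v)$ of [C] is then $(R_n(u),v)_n$.

Call a sequence $u_n\in V_n$, indexed by an infinite set of integers, *regular* if the $u_n$ and their derivatives inside the cells are uniformly bounded. By Lagrange's interpolation formula, this holds exactly when the nodal values are bounded and any two of them in the same cell differ by $O(h_n)$. Equivalently, the nodal values and the first divided differences are bounded.

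Linear combinations of regular sequences with bounded coefficients are regular. A regular sequence varies by $O(h_n)$ on each cell, so two regular sequences satisfy
$$(u_n,v_n)_n=(u_n,v_n)+O(h_n). \tag{3.1}$$
Constants in $O(\cdot)$ may depend on the bounds of the sequences involved, but not on $n$, $i$ or $t$.

**Lemma 3.1** (Consistency). *Let $(u_n)$ be regular, let $(\omega_n)$ be bounded in $L^\infty$, and put $\varepsilon_n=h_n+\|u_n-\omega_n\|$. Then $(R_n(u_n))$ is regular, and*
$$G_n(u_n)=G(\omega_n)+O(\varepsilon_n),\qquad \|R_n(u_n)-G'(\omega_n)\|=O(\varepsilon_n).$$

*Proof.* We drop the index $n$. By (H) and induction on $j$, we have $\phi_i^j=O(1+|y_{i-1}|)$. Hence $1+|y_i|\le(1+Ch)(1+|y_{i-1}|)$, and all $y_i$ and $\phi_i^j$ are bounded. In the same way $\psi_i^j=O(|z_i|)$, and all $z_i$ and $\psi_i^j$ are bounded.

Consequently, on the $i$th cell, every stage argument and intermediate value of the state is $y_{i-1}+O(h)$, and every one of the adjoint is $z_i+O(h)$. The nodal values of $R(u)$ are therefore bounded and differ by $O(h)$ within a cell. This proves regularity.

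Let $\hat y,\hat z$ be the piecewise linear interpolants of the $y_i$ and $z_i$. Since the weights of each scheme sum to one, inside each cell we have
$$\hat y'=f(t,\hat y,u)+O(h),\qquad -\hat z'=f_y(t,\hat y,u)^T\hat z+O(h),$$
$$R(u)=f_u(t,\hat y,u)^T\hat z+O(h).$$
Replacing $u$ by $\omega$ on the right adds errors $O(|u-\omega|)$, which are $O(\varepsilon)$ in $L^2$ and in $L^1$. Gronwall's inequality applied to the first relation gives $\hat y=y_\omega+O(\varepsilon)$ uniformly. This proves the estimate for the cost, and shows that $\hat z(T)=z_\omega(T)+O(\varepsilon)$. Applied backward to the second relation, it gives $\hat z=z_\omega+O(\varepsilon)$ uniformly. The third relation now gives the estimate for the gradient. ■

**Lemma 3.2** (Projection). *If $(u_n)$ is regular, then so is $(\Pi_nu_n)$, and*
$$\Pi_nu_n=Pu_n+O(h_n)\quad\text{uniformly on }I.$$
*If moreover $u_n\in W_n$, then $Pu_n=u_n+O(h_n)$ uniformly on $I$.*

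*Proof.* The map $\Pi_n$ acts on each cell separately. It projects the vector of nodal values onto a closed convex set $Z\subset U^{l+1}$, in the norm $(\sum_k\lambda_k|x^k|^2)^{1/2}$. The set $Z$ contains all constant vectors of $U^{l+1}$, because their divided differences vanish.

The point of $U^{l+1}$ nearest to $(a,\dots,a)$ is $(Pa,\dots,Pa)$. It lies in $Z$, so it is also the nearest point of $Z$. Take for $a$ a nodal value of $u_n$ in the cell, so that $u_n=a+O(h_n)$ there. Projection onto $Z$ is nonexpansive and the $\lambda_k$ are positive, so every nodal value of $\Pi_nu_n$ in the cell is $Pa+O(h_n)$. Hence $(\Pi_nu_n)$ is regular, and on the cell
$$\Pi_nu_n=Pa+O(h_n)=Pu_n+O(h_n).$$
If $u_n\in W_n$, then $Pa=a$, which gives the last assertion. ■

## 4. The method and its accumulation points

**Algorithm** (Chryssoverghi, 2005)

*Step 1.* Fix $b,c\in(0,1)$, $\gamma>0$, an initial step $s>0$ and a control $w_1\in W_1'$. Set $n=1$.

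*Step 2.* With $r_n=R_n(w_n)$, let $v_n$ attain the minimum
$$e_n=\min_{v\in W_n'}\Big[(r_n,v-w_n)_n+\frac\gamma2\|v-w_n\|_n^2\Big].$$
Put $\xi_n=v_n-w_n$ and $d_n=(r_n,\xi_n)_n$.

*Step 3.* Let $\alpha_n$ be the first of the trial steps $s,cs,c^2s,\dots$ that lies in $(0,1]$ and passes the test
$$G_n(w_n+\alpha\xi_n)-G_n(w_n)\le\alpha b e_n. \tag{4.1}$$
Optionally, replace it by a larger step in $(0,1]$ that also passes. If no trial step qualifies, put $\alpha_n=0$. Set $\tilde w_n=w_n+\alpha_n\xi_n$.

*Step 4.* Choose $N_{n+1}$. If the mesh is refined, $U\ne\mathbb R^q$ and $l>1$, put $w_{n+1}=\Pi_{n+1}\tilde w_n$. Otherwise put $w_{n+1}=\tilde w_n$. Increase $n$ by one and return to Step 2.

When there are no constraints, that is, $U=\mathbb R^q$ and $L'=\infty$, we also allow steps up to $\max(1,s)$. Let $K=\{n:\alpha_n>0\}$ be the set of successful iterations.

By induction, $w_n$ and $\tilde w_n$ belong to $W_n$. They belong to $W_n'$ as well, except possibly when
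$$U=\mathbb R^q,\qquad l>1,\qquad L'<\infty. \tag{4.2}$$
Indeed, $W_n'$ is convex, Step 4 projects onto $W_{n+1}'$ when $U\ne\mathbb R^q$ and $l>1$, and subdividing a cell preserves the constraints when $l\le1$. In case (4.2), which [C] does not single out, refinement can increase the divided differences. But $w_n$ is then a convex combination of $w_1,v_1,\dots,v_{n-1}$, so its slopes are bounded by a fixed multiple of $L'$.

Thus the $w_n$ are always bounded if $U$ is bounded, and their slopes are always bounded if $L'<\infty$ or $l=0$. The boundedness hypotheses in Theorem 4.1 of [C] therefore say exactly that the convergent subsequence is regular.

**Theorem 4.1.** *Assume (H), and let $(w_n)_{n\in L}$ be a regular subsequence that converges in $L^2$ to $w$. Suppose that one of the following holds:*

*(a) $K$ is finite;*

*(b) the whole sequence $(w_n)$ is regular. This is automatic when $U$ is bounded and either $L'<\infty$ or $l=0$.*

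*Then $w$ is admissible and extremal. Moreover, along $L$ we have $e_n\to0$, $d_n\to0$, and $\tilde w_n\to w$ in $L^2$.*

*Proof.* (i) *The limit direction.* In parts (i) and (ii), $n$ runs through $L$. The $w_n$ are uniformly bounded and take values within $O(h_n)$ of $U$, so $w\in W_\infty$. Completing the square in Step 2 gives $v_n=\Pi_n(w_n-r_n/\gamma)$. By Lemma 3.1 with $\omega_n=w$, and by Lemma 3.2, the sequences $(r_n)$ and $(\xi_n)$ are regular, and in $L^2$
$$r_n\to G'(w),\qquad \xi_n\to\xi:=P(w-G'(w)/\gamma)-w .$$
By (3.1),
$$d_n\to d:=(G'(w),\xi),\qquad e_n\to e:=d+\frac\gamma2\|\xi\|^2 .$$
If $\xi=0$, all the conclusions follow from these limits, from (2.1), and from the boundedness of $\alpha_n$. Suppose then that $\xi\ne0$. By (2.2), $d<e<0$.

(ii) *A fixed step is accepted.* Since $d<be$, Proposition 2.1 provides a trial step $\bar\alpha=c^js\le1$ such that
$$G(w+\bar\alpha\xi)-G(w)<\bar\alpha be .$$
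By Lemma 3.1, the two sides of (4.1) at $\alpha=\bar\alpha$ converge to the two sides of this strict inequality. So $\bar\alpha$ passes the test for large $n$, and
$$\alpha_n\ge\bar\alpha\qquad\text{for all large }n\in L. \tag{4.3}$$
This contradicts (a).

(iii) *A decreasing quantity.* Assume (b). By the two lemmas, the whole sequences $(r_n)$, $(\xi_n)$ and $(\tilde w_n)$ are regular. Let $\delta_n=\|w_n-\Pi_nw_n\|_n$ be the distance from $w_n$ to $W_n'$. It vanishes outside case (4.2), and it is $O(h_n)$ by Lemma 3.2. Taking $v=\Pi_nw_n$ in Step 2 shows that $be_n\le A\delta_n$ for some constant $A\ge0$.

We claim that, for a sufficiently large constant $B$, the numbers
$$\Phi_n=G_n(w_n)+A\delta_n+Bh_n$$
satisfy
$$\Phi_{n+1}-\Phi_n\le\alpha_n(be_n-A\delta_n)\le0\qquad\text{for all }n. \tag{4.4}$$
If the mesh is kept, the test (4.1) and the convexity of the distance to $W_n'$ give
$$G_{n+1}(w_{n+1})\le G_n(w_n)+\alpha_nbe_n,\qquad \delta_{n+1}\le(1-\alpha_n)\delta_n, \tag{4.5}$$
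and (4.4) follows. (Steps larger than one occur only when all $\delta_n$ vanish.)

If the mesh is refined, then $w_{n+1}=\tilde w_n+O(h_n)$ by Lemma 3.2. By Lemma 3.1, both $G_{n+1}(w_{n+1})$ and $G_n(\tilde w_n)$ then equal $G(\tilde w_n)+O(h_n)$. Also, $\delta_n$ and $\delta_{n+1}$ are $O(h_n)$. Hence both inequalities in (4.5) hold up to errors $O(h_n)$. For large $B$, these errors are absorbed by $B(h_n-h_{n+1})\ge Bh_n/2$. This proves (4.4).

The sequence $(\Phi_n)$ is nonincreasing and tends to $G(w)$ along $L$, so $\Phi_{n+1}-\Phi_n\to0$. But (4.3) and (4.4) give, for large $n\in L$,
$$\Phi_{n+1}-\Phi_n\le\bar\alpha be_n\longrightarrow\bar\alpha be<0 .$$
This contradiction shows that $\xi=0$. ■

**Remark.** Unlike [C], we do not require $L\subset K$ when $K$ is infinite. Outside case (4.2), we have $\delta_n=0$ and $e_n\le0$, so we may take $A=0$. The proof then uses regularity only along $L$ and at the iterations where the mesh is refined, and (b) can be weakened accordingly.

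## 5. Two counterexamples

In both examples, every line search succeeds and all the hypotheses of Theorem 4.1 of [C] hold, yet a regular subsequence converges to a non-extremal control. We prescribe the values and gradients of the cost along a planned orbit. This is a familiar way to build counterexamples for gradient methods; see, for instance, Patel and Berahas (2022).

Take $T=1$, $q=l=1$, $M=2$, $\gamma=s=1$ and $b=c=1/2$, with Heun's scheme and the trapezoidal weights. All initial states are zero. The function $f$ will not depend on $y$, so the adjoints are constant and Heun's scheme reduces to the trapezoidal rule. The last state component solves
$$\eta'=6t^2-2 .$$
Its exact final value is $0$, and its discrete final value is $h^2$.

In every iteration below, $w_n-r_n$ belongs to $W_n'$. Hence $v_n=w_n-r_n$, and the full step is accepted if it lowers $G_n$ by at least $\|r_n\|_n^2/4$.

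**a) Unbounded iterates.** Let $U=\mathbb R$, let $L'$ be arbitrary, and let the first state solve $x'=w$. For $k\ge1$, let $D_k$ be the disc of radius $16^{-k}$ centered at $a_k=(k,\,4\cdot16^{-k})$. These discs are disjoint and escape to infinity. They miss the lines $x=0$, $\eta=0$ and $\eta=16^{-j}$, $j\ge0$. Choose $g\in C^\infty(\mathbb R^2)$ such that
$$g(x,\eta)=-x\ \text{ outside the discs},\qquad g(a_k)=k^2,\qquad g_x(a_k)=k .$$
The iterates will be constant functions. Cycle $k=1,2,\dots$ starts with $w=0$ and $h=4^{1-k}$.

1. On this mesh $r=-1$, so each iteration raises $w$ by $1$ and lowers the cost by $1$. On reaching $w=k$, halve the mesh.
2. The discrete final state is now $a_k$, so $r=k$. The full step returns to $w=0$ and lowers the cost by $k^2$. Halve the mesh again, which starts cycle $k+1$.

Thus $w_n=0$ infinitely often, and all slopes vanish. Since $G'(0)=-1$, the control $0$ is not extremal.

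**b) Bounded iterates with unbounded slopes.** Let $U=[-2,2]$ and $L'=\infty$, and let the first three states solve
$$x_1'=w,\qquad x_2'=w^2,\qquad x_3'=w^3 .$$
Using cutoff functions, choose $g\in C^\infty(\mathbb R^4)$ such that
$$g=\begin{cases}x_1&\text{near }\{x_1=1\},\\[2pt] -x_2/2&\text{near }\{x_1=0,\ x_2\in[0,\tfrac14]\cup\{1\}\},\\[2pt] 3+(\eta-1)x_1+x_2/2-2\eta x_3/3&\text{near }\{x_1=0,\ x_2=\tfrac12\}.\end{cases}$$
At the nodes, $r=g_{x_1}+2g_{x_2}w+3g_{x_3}w^2$. Let $\sigma_h$ be the continuous piecewise linear function with $\sigma_h(ih)=(-1)^i$. Start with $h=1/2$ and $w=1+h^2\sigma_h$, and repeat the following cycle.

1. At $w=1+h^2\sigma_h$, the discrete final state has $x_1=1$, so $r=1$. The full step leads to $h^2\sigma_h$ and lowers the cost by more than $1$.
2. At $w=a\sigma_h$, with $a=h^2,2h^2,4h^2,\dots,1/2$, we have $x=(0,a^2,0)$ and $r=-w$. The full step doubles $a$ and lowers the cost by $3a^2/2$. On reaching $w=\sigma_h$, halve the mesh.
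3. Let $h$ now denote the new mesh size. The values of $w$ at the mesh points are $1,0,-1,0,1,\dots$, so $x=(0,\tfrac12,0)$ and the cost is $13/4$. At the nodes,
$$w-r=1+h^2(2w^2-1)=1+h^2\sigma_h .$$
The full step lowers the cost by $9/4$. It is accepted because $|r|\le3$, and the cycle restarts on the finer mesh.

The iterates $1+h^2\sigma_h$ have slopes $\pm2h$ and converge uniformly to $1$. This value is interior to $U$ and $G'(1)=1$, so the limit is not extremal.

## 6. Final comments

The proof uses only the first order consistency of the two Runge-Kutta schemes and of the quadrature rule. Lipschitz dependence on $t$ is used only within cells, so the data may jump at the points of the initial mesh, provided one-sided values are used there.

The examples share one mechanism: away from the convergent subsequence, each refinement can cancel the descent achieved before it. Bounds on the iterates and their slopes exclude this, because they make the refinement errors summable. As in Theorem 4.1 of [C], the existence of accumulation points is not asserted. The a posteriori estimate for coercive unconstrained problems, Theorem 4.2 of [C], is not considered here.

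## References

Armijo, L. (1966) Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.* **16** (1), 1–3.

Chryssoverghi, I. (2005) Approximate gradient projection method with general Runge-Kutta schemes and piecewise polynomial controls for optimal control problems. *Control and Cybernetics* **34** (2). Cited as [C].

Chryssoverghi, I. (2006) Approximate gradient/penalty methods with general discretization schemes for optimal control problems. In: *Large-Scale Scientific Computing*. Springer, Berlin, 199–207.

Chryssoverghi, I., Coletsos, J. and Kokkinis, B. (2001) Approximate relaxed descent method for optimal control problems. *Control and Cybernetics* **30** (4), 385–404.

Chryssoverghi, I., Coletsos, J. and Kokkinis, B. (2012) Classical and relaxed progressively refining discretization-optimization methods for optimal control problems defined by ordinary differential equations. In: *Large-Scale Scientific Computing*. Springer, Berlin.

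Hairer, E., Nørsett, S.P. and Wanner, G. (1993) *Solving Ordinary Differential Equations I*. Springer, Berlin.

Patel, V. and Berahas, A.S. (2022) Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418.

Pironneau, O. and Polak, E. (2002) Consistent approximations and approximate functions and gradients in optimal control. *SIAM J. Control Optim.* **41** (2), 487–510.

Polak, E. (1993) On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems. *Math. Programming* **62**, 385–414.

Polak, E. (1997) *Optimization: Algorithms and Consistent Approximations*. Springer, New York.

Schwartz, A. and Polak, E. (1996) Consistent approximations for optimal control problems based on Runge-Kutta integration. *SIAM J. Control Optim.* **34** (4), 1235–1269.
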